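# Whether Large Mixed Populations of Coordinating, Anticoordinating, and Imitating Individuals Equilibrate Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformists, nonconformists, and imitators of the highest earner who choose asynchronously between two strategies may settle at an equilibrium or fluctuate forever. The equilibria of well-mixed populations of these individuals are known explicitly, but characterizing their minimal positively invariant sets, and hence their convergence, has remained open. We show that these populations can carry out arbitrary space-bounded computations. Fix finitely many rational payoff matrices and the population proportions, and replicate each individual $N$ times, with $N$ odd. First, we determine exactly which sets of $N$ arise as those for which an equilibrium is reachable from every state: they are the sets whose binary expansions form a context-sensitive language. For example, some population equilibrates precisely when the odd number $N$ is prime. Second, it is undecidable whether a population equilibrates for all large odd $N$, and equilibration of a single population, listed agent by agent, is PSPACE-complete. Both hold even when there is a unique equilibrium and it is stable. Third, the length of the fluctuation interval can depend on $N$ in the same way, jumping between an arbitrarily small fraction and almost half of the population. Finally, so can stochastic stability. These are worst-case results, and the payoffs that we construct are not generic.

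## 1. Introduction

A person facing a binary choice may adopt an action once enough others have adopted it, avoid it once too many have, or copy whoever is doing best. Such individuals are called *conformists*, *nonconformists*, and *imitators*. Le, Rajaee, and Ramazi [1] introduced well-mixed populations that contain all three. They found the equilibria and their stability, and observed that a population can fluctuate forever even though it has an equilibrium. Their stated ultimate goal was an explicit description of the minimal positively invariant sets, for which they obtained necessary conditions. Which populations are sure to settle? If a population does not settle, how long is the interval over which it fluctuates?

Several special cases have clean answers. Populations of only conformists or only nonconformists equilibrate [2]. Mixtures of nonconformists and imitators with anticoordination payoffs equilibrate if and only if they have an equilibrium [3]. Fluctuation sets have been characterized for imitators alone [4], and a family of invariant sets is known for conformists mixed with nonconformists [5]. For all three kinds together, Aghaeeyan and Ramazi [6] recently proved, under nondegeneracy assumptions, that the mean dynamics always converge and that the invariant measures of large populations concentrate near their equilibria. This suggests that a large population with fixed payoffs and proportions should be simple. It does not determine whether the finite population ever comes to rest.

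Computational hardness is known in richer settings. Sink equilibria are PSPACE-hard to analyze in anonymous games with specially designed strategy sets and utilities [7]. Evolutionary games on graphs are hard [8], and basin probabilities of replicator dynamics with many strategies can be noncomputable [9]. Population protocols with absence detection or broadcasts compute exactly the predicates in nondeterministic logarithmic space [10, 11], but their agents run programs chosen by a designer. In the model of [1] there is no network, each agent holds one bit, utilities are linear, and a best-responder only compares one number with one threshold.

We show that this model is nevertheless as complex as its state space allows. Write $N\mathcal P$ for the population obtained from $\mathcal P$ by replicating every agent $N$ times. Our main result, Theorem 7.1, states that the sets
$$\{N \text{ odd} : N\mathcal P \text{ equilibrates}\},$$
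for $\mathcal P$ with rational payoffs, are exactly the context-sensitive sets of odd integers. Undecidability and PSPACE-completeness follow. Theorems 8.1 and 9.1 realize the same sets through the length of the fluctuations and through stochastic stability. The characterization sought in [1] therefore cannot be checkable in polynomial time unless P = PSPACE. Unconditionally, it cannot consist of finitely many linear inequalities of the kind used there.

The proof simulates a counter machine, and it borrows two ideas. One is to detect the errors of lossy counters through a conserved budget [12, 13]. The other is to let a computation restart at any time [11]. The new part is to obtain a finite control and any number of counters from thresholds and imitation alone, in a way that no activation sequence can circumvent.

## 2. Model

We use the model of [1]. Each of $n$ agents plays cooperation ($C$) or defection ($D$). If $n^C$ agents cooperate, an agent with payoffs $R,S,T,P$ earns
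$$u^C=n^C(R-S)+nS \quad\text{or}\quad u^D=n^C(T-P)+nP,$$
according to her strategy. At each time one agent is active.

- An active *best-responder* chooses the strategy with the larger utility. Her *temper* $\tau$ is the value of $n^C$ at which $u^C=u^D$. She is a *conformist* if she prefers $C$ for $n^C>\tau$, and a *nonconformist* if she prefers $C$ for $n^C<\tau$.
- An active *imitator* compares the highest utility earned by a current cooperator with the highest earned by a current defector, and chooses the strategy with the larger one.

In a tie, an agent keeps her strategy. She is *satisfied* if activation would not change it.

A *group* consists of the agents with the same payoff matrix and update rule. The *state* lists the number of cooperators in each group. A state is *reachable* from another if some activation sequence leads to it. An *equilibrium* is a state where everyone is satisfied. It is *stable* if trajectories starting at $\ell^1$-distance one from it stay within that distance. A nonempty set of states is *invariant* if no trajectory leaves it. The *fluctuation interval* of a minimal invariant set is the range of $n^C$ on it.

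**Definition 2.1.** A population *equilibrates* if an equilibrium is reachable from every state.

Equivalently, every minimal invariant set is a singleton. Equivalently again, under independent uniformly random activations, an equilibrium is reached almost surely from every state.

We call a population *regular* if its groups of best-responders have distinct non-integer tempers strictly between $0$ and the population size, and every imitator shares her payoff matrix with a best-responder. A regular population satisfies the standing assumptions of [1], and each of its matrices is that of a strict coordination or anticoordination game.

The population $N\mathcal P$ has the same payoff matrices and proportions as $\mathcal P$, and its tempers are $N$ times as large. With rational payoffs they become integers for some $N$. We restrict $N$ to odd values so that our populations stay regular.

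A set of positive integers is *context-sensitive* if its binary expansions form a context-sensitive language. By [14], this means that a nondeterministic linear bounded automaton accepts them, or equivalently that membership of $N$ is decidable in nondeterministic space $O(\log N)$.

## 3. Examples

Two small examples show the mechanisms behind the construction.

**Example 3.1 (a stored bit).** Suppose that imitators choose $C$ throughout some range of $n^C$, with one exception. A conformist with a high temper is the highest earner whenever she defects and $10\le n^C\le14$. While she defects, $n^C$ can rise from $10$ to $15$ only if five best-responders switch to $C$. She cannot remove this barrier until $n^C$ exceeds her temper. Her strategy is thus a stored bit, and reading it forces other agents to switch. Those agents may create barriers of their own for the way back.

**Example 3.2 (a stored unit).** Suppose that imitators choose $D$ for $n^C\ge51$. At $n^C=51$, let the only defecting conformists be ten with low tempers, and let the only nonconformists be cooperators with temper $60.5$. The conformists can raise $n^C$ to $61$. Exactly one nonconformist can then switch to $D$, and she can later be spent to pass one position of a barrier. If the number of these conformists and the distance to the temper are both multiplied by $N$, the gain is still one agent. This permits exact counting in arbitrarily large populations.

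## 4. Counter machines and lossy programs

### 4.1. Counter machines

A *counter machine* has a finite nondeterministic control, with an initial and a final state, and counters $g_1,\dots,g_d$, where $d\ge2$. A transition either moves one token from a nonempty counter to another counter, or checks that a counter is empty. The machine *accepts* $N$ if it can reach its final state from the contents $(0,\dots,0,N)$. We always add loops at the final state that move tokens back to $g_d$.

The following is a form of the classical correspondence between counters and space [15]. It is proved in Appendix A.

**Lemma 4.1.** *Every context-sensitive set is the set accepted by some counter machine, which can be computed from a linear bounded automaton for the set.*

### 4.2. Lossy programs

A population will simulate counters only with errors, which the next definition describes. The *memory* has two sides, $+$ and $-$. Each side has registers $c_1,\dots,c_d\in\{0,\dots,dN\}$. For a given side, write $s_j=c_j+\dots+c_d$ and $s_{d+1}=0$.

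A *program* is a finite digraph whose nodes have signs and whose arcs join nodes of opposite signs. Each node carries one instruction: *idle*, *take* $1$, *take* $N$, or *put* $j$ with $1\le j\le d$. We regard idle as take $0$. There is one start node of each sign, and a separate accepting node, which is idle and has sign $+$.

When a node is executed, no register on the opposite side increases. The registers on its own side change from $c$ to any $\hat c$ satisfying
$$
\begin{aligned}
\text{take } z:&\quad \hat c_i\le c_i \text{ for all } i, &&\hat s_1\le s_1-z,\\
\text{put } j:&\quad \hat c_i\le c_i \text{ for } i>j, &&\hat s_j\le s_1+1.
\end{aligned}\tag{4.1}
$$
A *run* follows a path from a start node to the accepting node, from any initial memory, and executes every node but the last. It is *exact* if each take $z$ removes exactly $z$ units from registers of its side, each put $j$ adds one unit to $c_j$, and nothing else changes.

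**Proposition 4.2.** *From a counter machine one can compute, in polynomial time, a program with the following properties for every $N$.*

1. *If the machine accepts $N$, there is an exact run from each start node and each initial memory.*
2. *If there is a run, the machine accepts $N$.*

*Proof.* We describe the program by instructions, loops, and branches, and insert idle nodes to make the signs alternate. Idle nodes and instructions on the other side can only decrease registers, so they do not affect the upper bounds below.

*Step 1: wiping.* For $0\le j\le d$, let *wipe* $j$ consist of any number of instructions put $i$ with $i\le j$, followed by $jd$ instructions take $N$. Executed exactly, it can fill registers $1,\dots,j$ and then empty them. In any execution, $s_1\le jdN+s_{j+1}$ just before the takes, and the registers above $j$ never increase. Hence
$$\hat c_i\le c_i\quad(i>j),\qquad \hat s_1\le s_{j+1}.\tag{4.2}$$
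By (4.1) and (4.2), put $j$ followed by wipe $(j-1)$ gives $\hat c_i\le c_i$ for $i>j$ and $\hat s_1\le s_1+1$.

*Step 2: stacks.* Let $w_j=d+1-j$. The *view* of a side at level $j$ is the stack
$$\Big(\frac{c_1+\dots+c_j}{w_j},\ \frac{c_{j+1}}{w_{j+1}},\ \dots,\ \frac{c_d}{w_d}\Big),$$
whose first entry is its top. Its *potential* is the sum of the entries,
$$\varphi_j=\frac{s_1}{w_j}+\sum_{i>j}\Big(\frac1{w_i}-\frac1{w_j}\Big)c_i .\tag{4.3}$$
All coefficients in (4.3) are positive. We use five operations on a side at level $j$.

| Operation | Instructions | New level | Change of potential |
|---|---|---|---|
| increment | put $j$, wipe $(j-1)$; repeated $w_j$ times | $j$ | $\le 1$ |
| decrement | take $1$; repeated $w_j$ times | $j$ | $\le -1$ |
| test | wipe $j$ | $j$ | $\le-\text{top}$ |
| pop | wipe $j$ | $j+1$ | $\le-\text{top}$ |
| push | none | $j-1$ | $\le 0$ |

The first four bounds follow by substituting Step 1 and (4.1) into (4.3). The last follows from
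$$\varphi_{j-1}-\varphi_j=(c_1+\dots+c_{j-1})\Big(\frac1{w_{j-1}}-\frac1{w_j}\Big).$$

Call an execution *tight* if the change is $1$ for an increment, $-1$ for a decrement, and $0$ otherwise. In a tight execution, all the inequalities just substituted are equalities. So a tight increment or decrement changes only the top, by one. A tight test finds the top equal to zero and leaves the view unchanged. A tight pop removes a zero top, and a tight push adds one.

*Step 3: the program.* The control keeps a cursor $i\in\{1,\dots,d\}$. The $+$ side is at level $i$ and is meant to show $(g_i,\dots,g_d)$. The $-$ side is at level $d+1-i$ and is meant to show $(g_{i-1},\dots,g_1,0)$.

To shift the cursor from $i$ to $i+1$, push on $-$, repeat "decrement on $+$, increment on $-$" any number of times, and pop on $+$. The reverse shift exchanges the signs. A move from $g_a$ to $g_b$ is simulated by shifting to $a$, decrementing on $+$, shifting to $b$, incrementing on $+$, and shifting to $d$. A check of $g_a$ is simulated by shifting to $a$, testing on $+$, and shifting to $d$.

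Both start nodes are idle and lead to an initialization. It performs wipe $d$ on $-$. On $+$ it performs any number of put $d$, then wipe $(d-1)$, then $d-1$ instructions take $N$. The cursor is set to $d$ and the simulation begins. From the machine's final state, the program performs take $N$ on $+$ and enters the accepting node. The program has polynomial size.

*Step 4: correctness.* An exact initialization can turn any memory into the one with $c_d^+=N$ and all other registers empty. An accepting computation can then be followed exactly, keeping the registers below the current levels empty. Capacities are respected because $w_jN\le dN$. This proves Part 1.

For Part 2, let $\Phi$ be the sum of the potentials of the two sides. After initialization, $\Phi\le N$ by (4.1) and (4.2), with the $-$ side empty. Before the last take, $\Phi\ge N$. In between there are equally many increments and decrements. Therefore $\Phi$ starts at $N$, every operation is tight, and no register decreases at any other occasion. By Step 2, the views follow an accepting computation from $(0,\dots,0,N)$. ∎

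## 5. The population

Fix a counter machine and its program from Proposition 4.2. We construct a population $\mathcal P$ of odd size $n$, independent of $N$. From now on $N$ is odd.

### 5.1. Coordinates and constants

In $N\mathcal P$, define the *position* $X=n^C-nN/2\in\mathbb Z+\frac12$, and let $y=X/N$. Note that $y$ is never an integer. The utilities are $N$ times the affine functions
$$(R-S)y+\tfrac n2(R+S),\qquad (T-P)y+\tfrac n2(T+P),$$
which we call the agent's *$C$-line* and *$D$-line*. Any two rational lines come from a rational matrix. Multiplying all matrices by one positive integer makes them integral without changing the dynamics. If a best-responder's lines cross at $y=\theta$, we call $\theta$ her *threshold*. Her temper is then $N(\theta+n/2)$.

The *mirror image* of a definition or statement is obtained by replacing $y$ with $-y$, exchanging $C$ with $D$, and exchanging the signs $+$ and $-$.

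Add to the program two *entry arcs*, which have no tails and point to the two start nodes. The other arcs are *ordinary*. The sign of an arc is opposite to that of its head. Let there be $a$ arcs in all. Number the nodes $v_1,\dots,v_G$, with $v_1$ the accepting node, and set
$$\Lambda=d^2+1,\quad \delta=(d+1)\Lambda,\quad \Delta=3\delta,\quad \Gamma=a(2G+1)\Delta,\quad \mu(v_i)=(G+i)\Delta .$$
Let $\mu(e)=\mu(\text{tail of }e)$ for an ordinary arc, and $\mu(e)=\Gamma$ for an entry arc. Let $M_\pm$ be the sum of $\mu(e)$ over the $\pm$ arcs, and $M=M_++M_-$. Finally, set
$$Q=M+2d^2+2,\quad H=Q+1,\quad W=H+\Gamma,\quad E=W+M-\mu(v_1)-2\delta,\quad Y=W+Q .$$
Since $M_\pm\ge\Gamma$, we have $W+M_\pm+d\Lambda+1<E$. Also $E+2\delta+1<Y$.

Each arc $e$ receives an integer threshold $\theta(e)$ and a closed interval $I(e)$, its *barrier*. Going from $-W$ toward $-H$, first place the threshold of the $+$ entry arc. Then, for each $+$ node in increasing order of index, place the thresholds of the arcs leaving it, followed by the barriers of the arcs entering it. All these objects are disjoint and lie in $(-W,-H)$. The interval $(H,W)$ is filled by the mirror rule.

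The barrier of an arc entering $v$ depends on the instruction of $v$:

| Instruction | Length | Endpoints | $z(v)$ |
|---|---|---|---|
| idle | $\mu(v)+1$ | in $\mathbb Z$ | $0$ |
| take $1$ | $\mu(v)+1$ | in $\mathbb Z+\frac12$ | $1$ |
| take $N$ | $\mu(v)+2$ | in $\mathbb Z$ | $N$ |
| put $j$ | $\mu(v)+1-j\Lambda$ | in $\mathbb Z$ | $-j\Lambda N$ |

The choice of $\Gamma$ leaves enough room. The number of positions $X$ with $X/N$ in such a barrier is
$$\beta(v)=N(\mu(v)+1)+z(v),\qquad\text{so}\qquad \beta(v)-\Lambda N>N(\mu(v)-\delta).\tag{5.1}$$

### 5.2. The agents

Let $\ell_{p,q}(y)=(p+q)y-pq$. This is the chord of the parabola $y^2$ over $[p,q]$, or its tangent if $p=q$. Let $f$ be the maximum of the $4Y$ chords $\ell_{p,p+1/2}$ with $p\in\frac12\mathbb Z$ and $-Y\le p<Y$.

The function $f$ is convex, and it meets the parabola with a kink at every point of $\frac12\mathbb Z\cap(-Y,Y)$. For such points $p,q$ with $q\ge p+1$, the chord $\ell_{p,q}$ is therefore above $f$ on $(p,q)$, equal to $f$ at $p$ and $q$, and below $f$ elsewhere. The tangent $\ell_{p,p}$ is below $f$ except at $p$.

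Call a line *hidden* if it is strictly below $f$ at every non-integer $y$. In particular, for an integer $\theta\in(-Y,Y)$, a line of slope $2\theta$ whose value at $\theta$ is at most $\theta^2$ is hidden.

Let $K\ge1$ be a parameter, and let $n=2(Q+K+3Y)+1$. The population $\mathcal P$ contains the following best-responders, together with those given by the mirror rules.

- **$D$-anchors.** For each chord $\ell_{p,p+1/2}$ of $f$ with $p\ge0$, there is one nonconformist with this $D$-line and a $C$-line of slope smaller by one. Their thresholds are the $2Y$ integers in $(-n/2,-n/2+2Y)$. Their mirror images are the $C$-anchors.
- **The $+$ pilot.** This is one nonconformist with threshold $W$, $C$-line $\ell_{0,W}$, and hidden $D$-line $\ell_{W,W}$.
- **Carriers of a $+$ arc $e$.** These are $\mu(e)$ conformists with threshold $\theta(e)$. Their $C$-line is the chord over $I(e)$. Their $D$-line has slope $2\theta(e)$, so it is hidden.
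- **The $+$ register $j$**, for $1\le j\le d$. It consists of $d$ nonconformists with threshold $\theta=W+M_-+j\Lambda$, hidden $C$-line $\ell_{\theta,\theta}-1$, and hidden $D$-line $\ell_{\theta,\theta+1/2}-1$.

Two further groups have no mirror images.

- **Imitators.** There are $Q+K+2Y+1$, all with the payoff matrix of one register.
- **Terminal agents.** These are $K$ conformists with threshold $E$. Their $C$-line $\lambda$, chosen later, has slope greater than $2E$ and is below $f$ for $y<E$. Their $D$-line has slope $2E$, so it is hidden.

There are $4Y$ anchors, and $Q$ pilots, carriers, and register agents together, so the total is indeed $n$. All thresholds are distinct integers in $(-n/2,n/2)$. Hence $N\mathcal P$ is regular. Its size is polynomial in $N$, $K$, and the size of the machine.

In $N\mathcal P$, the content $c_j^+$ is the number of defectors in the $+$ register $j$. A $+$ arc is *raised* if at least one of its carriers cooperates. The contents $c_j^-$ and raised $-$ arcs are the mirror notions. A state is *settled* if all $D$-anchors defect and all $C$-anchors cooperate.

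**Lemma 5.1.** *A settled state is reachable from every state, and the settled states form an invariant set. A settled state has a defecting imitator if $y\le Y$, and a cooperating imitator if $y\ge-Y$.*

*Proof.* At a settled state $|y|\le n/2-2Y$, so all anchors are satisfied. Consider an unsettled state with, say, $y>0$. The $D$-anchors prefer $D$. If they all play $D$, then $y\le n/2-2Y$ and the $C$-anchors prefer $C$. So some misplaced anchor can always be corrected.

For the last claim, $X$ is half the difference between the numbers of cooperators and defectors, and settled anchors cancel in this difference. If all imitators cooperate, then $X\ge N(2Y+1)/2>NY$. The other case is symmetric. ∎

**Lemma 5.2.** *Consider a settled state with $0<y<E$.*

1. *If $y<W$ and some $+$ pilot cooperates, imitators choose $C$.*
2. *If $y$ is in the barrier of a raised $+$ arc, no imitator switches to $D$.*
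3. *In all other cases, imitators choose $D$.*

*The mirror statements hold for all $y<0$.*

*Proof.* The highest-earning defector is a $D$-anchor and earns $Nf(y)$. The only $C$-lines that can reach $f$ at $y$ are those of the $+$ pilots and the $+$ carriers. The claims follow from the properties of chords. ∎

We use these two lemmas below whenever imitators raise or lower $X$.

## 6. Reachability

Let $\boldsymbol x_0$ be the settled state with $X=-NW+\frac12$ at which all best-responders are satisfied. We show that the region $X>NE$ is reachable from $\boldsymbol x_0$ exactly when the machine accepts $N$.

### 6.1. Following an exact run

A settled state is *upward ready* if $X=-NW+\frac12$, all $-$ pilots cooperate, and all $+$ carriers defect. *Downward ready* is the mirror notion.

**Lemma 6.1.** *From a settled state with $X<0$, an upward ready state is reachable by activating only imitators, $-$ pilots, and $+$ carriers. The mirror statement holds for $0<X<NE$.*

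*Proof.* If $X>-NW$, activate a $-$ pilot, who then defects. In either case imitators can now bring $X$ to $-NW-\frac12$. Activate all $+$ carriers, who choose $D$, and restore $X$ with imitators.

Next activate the defecting $-$ pilots one at a time. Each raises $X$ to $-NW+\frac12$. As long as another of them defects, an imitator can lower $X$ again. If no $-$ pilot was defecting, let an imitator make the last step. In the mirror procedure $X$ stays below $NE$, because $W+M_-+1<E$. ∎

We call this procedure a *turn*. From an upward ready state, imitators can raise $X$ at every negative position outside the barriers of raised $-$ arcs. An *entry crossing* uses carriers of the $+$ entry arc at the remaining positions and arrives at $X=\frac12$. There are enough of these carriers, and their threshold lies to the left of all barriers. An entry crossing raises no other $+$ arc.

**Lemma 6.2.**

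1. *The state $\boldsymbol x_0$ is reachable from every settled state with $X<NE$.*
2. *If the machine accepts $N$, a state with $X=N(E+2\delta)+\frac12$ and all terminal agents defecting is reachable from $\boldsymbol x_0$.*

*Proof.* For Part 1, if $X>0$, make a turn and a downward entry crossing. Now $X<0$, and a turn gives $X=-NW+\frac12$. Activate every best-responder, beginning with a $-$ pilot. That pilot defects from then on, so an imitator can restore $X$ after each switch. The result is $\boldsymbol x_0$.

For Part 2, make a turn, an upward entry crossing, and another turn. By Proposition 4.2 there is an exact run from the $-$ start node and the current memory. We follow it while maintaining the property below, or its mirror image, which holds now:

> On entering a $+$ node $v$ by an arc $e$, the state is upward ready, all $+$ pilots defect, no $-$ arc other than $e$ is raised, and the registers hold the memory of the run.

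Suppose that the run leaves $v$ by the arc $e'$. Raise $X$ to $\frac12$, using imitators outside $I(e)$. At the $\beta(v)$ positions in $I(e)$, use the following agents:

- the $N$ $+$ pilots;
- for take $z$, the $z$ defecting register agents prescribed by the run;
- carriers of $e'$ at the remaining positions.

All of them prefer $C$ there. By (5.1), an idle or take instruction uses all carriers of $e'$, whereas put $j$ leaves $j\Lambda N$ of them defecting.

For put $j$, continue as follows. Let imitators raise $X$ to $NH-\frac12$. Activate all $-$ carriers. They choose $D$, and $X$ stays positive because $M_-<H$. Let imitators raise $X$ to $NW+\frac12$. Then activate all $-$ carriers and the remaining carriers of $e'$. This gives
$$X=N(W+M_-+j\Lambda)+\tfrac12 .$$
One cooperator of the $+$ register $j$ can now switch to $D$.

For every instruction, finish with a turn. The mirror property then holds for the head of $e'$.

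At the accepting node, pass the barrier with the $N$ pilots and $N\mu(v_1)$ carriers of the $+$ entry arc. Continue as for a put, but at $X=NW+\frac12$ activate all carriers of both signs. This gives $X=N(W+M-\mu(v_1))+\frac12=N(E+2\delta)+\frac12$. ∎

### 6.2. Arbitrary activation sequences

The regions $X<-NW$ and $X>NW$ are the *lower end* and the *upper end*. An *excursion* is a maximal time interval on which $X$ has constant sign. In this subsection all states are settled, and all terminal agents defect until $X$ first exceeds $NE$.

**Lemma 6.3.** *Suppose that an excursion starts from $|X|=\frac12$, is completed before $X$ first exceeds $NE$, and visits $|X|>NH$. Then it visits an end.*

*Proof.* Suppose that a positive excursion is a counterexample. No threshold lies in $(0,H)$. So during a stay in $0<X<NH$, each pilot, carrier, and register agent switches at most once, and there are $NQ<NH$ of them.

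Hence, on the first crossing of this region, some imitator switches to $C$ inside it. The region contains no barrier, so by Lemma 5.2 some $+$ pilot cooperates at that time. She keeps cooperating, since the upper end is not visited. On the last crossing back, the same count shows that some imitator switches to $D$ inside the region. This contradicts Lemma 5.2. Negative excursions are symmetric. ∎

**Lemma 6.4.** *If a state with $X>NE$ is reachable from $\boldsymbol x_0$, the machine accepts $N$.*

*Proof.* Take a trajectory from $\boldsymbol x_0$, stopped at the first time $t^*$ with $X>NE$. By prepending the switch of one imitator, we may assume that it starts in the lower end with all carriers defecting. We extract a run of the program.

*Step 1: rounds.* Let $\sigma_1<\dots<\sigma_L$ be the times at which the trajectory is in one end and its next visit to an end is to the other one. Put $\sigma_{L+1}=t^*$. *Round* $r$ is the interval $[\sigma_r,\sigma_{r+1}]$. Odd rounds are upward, even rounds are downward, and $L$ is odd. Let $\pi_r$ be the first time after $\sigma_r$ at which $X$ has changed sign.

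For an upward round $r$, let $A_r$ be the set of $+$ arcs raised at time $\sigma_{r+1}$. For a downward round use the mirror definition. Let $A_0$ be the set of all $-$ arcs.

For an upward round, Lemma 6.3 gives $X>-NH$ on $[\pi_r,\pi_{r+1}]$, where $\pi_{L+1}=t^*$. So no $+$ carrier switches to $D$ in that period. This has two consequences:

- every $+$ carrier who cooperates at some time in $[\pi_r,\sigma_{r+1}]$ belongs to an arc of $A_r$;
- the arcs of $A_r$ stay raised throughout $[\sigma_{r+1},\pi_{r+1}]$.

Similarly, $X<NH$ on $[0,\pi_1]$, so the arcs of $A_0$ stay raised until $\pi_1$.

In Steps 2–5 we treat an upward round $r$; downward rounds are symmetric. Let $s$ be the total content of the $+$ registers at $\sigma_r$, and let $b$ be the sum of $\beta(\text{head of }e)$ over $e\in A_{r-1}$.

*Step 2: passing the barriers.* For each of the $b$ positions $k$ in the barriers of $A_{r-1}$, select the last step from $k$ to $k+1$ in $[\sigma_r,\pi_r]$. By Lemma 5.2 it is not made by an imitator. So it is made by a $+$ pilot, a $+$ register agent, or a $+$ carrier with threshold below $k/N$.

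After that step, $X>k$ until $\pi_r$, so this agent keeps cooperating. The $b$ selected steps are thus made by distinct agents. No $+$ register agent switches to $D$ in $[\sigma_r,\pi_r]$. If $p$ is the number of cooperating $+$ carriers at $\pi_r$, we obtain
$$b\le p+N+s-s_1^+(\pi_r).\tag{6.1}$$
Since $s\le d^2N$, at least $b-\Lambda N$ of the selected steps are made by carriers.

*Step 3: the control.* By (5.1) and induction, every $A_r$ is nonempty. We claim:

> If $A_r$ consists of a single ordinary arc $e'$, then $A_{r-1}$ consists of a single arc, whose head is the tail of $e'$.

Let $v_k$ be the tail of $e'$. If $A_{r-1}$ had two or more arcs, (5.1) would give
$$p>2N\big((G+1)\Delta-\delta\big)>2G\Delta N\ge N\mu(e'),$$
which is impossible. So $A_{r-1}=\{e\}$, with head $v_i$, say. Then $N\mu(v_k)\ge p>N(\mu(v_i)-\delta)$, which gives $k\ge i$. Some carrier of $e'$ makes a selected step from a position in $I(e)$. Her threshold is to the left of that position, which gives $k\le i$.

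*Step 4: the upper end.* For $t\in[\pi_r,\sigma_{r+1}]$, let $\Psi(t)$ be $s_1^+(t)$ plus the number of defecting carriers of arcs in $A_r$. By (6.1),
$$\Psi(\pi_r)\le N\sum_{e\in A_r}\mu(e)+s+N-b.\tag{6.2}$$
The quantity $\Psi$ increases only when a $+$ register agent switches to $D$, which happens only in the upper end.

Consider a stay in the upper end that begins at time $t'$, so that $X(t')=NW+\frac12$. During the stay, only $+$ register agents, carriers of arcs in $A_r$, and $-$ carriers can switch to $C$. No carrier switches to $D$. Hence $X+\Psi$ plus the number of defecting $-$ carriers does not increase. At every time $t$ of the stay, therefore,
$$X(t)+\Psi(t)\le N(W+M_-)+\tfrac12+\Psi(t').\tag{6.3}$$
Just after an agent of the $+$ register $j$ switches to $D$, we have $X(t)\ge N(W+M_-+j\Lambda)-\frac12$. At such a time,
$$\Psi(t)\le\Psi(t')+1-j\Lambda N\le\Psi(t').\tag{6.4}$$
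By induction on time, $\Psi(t)\le\Psi(\pi_r)$ on all of $[\pi_r,\sigma_{r+1}]$. We may thus replace $\Psi(t')$ by $\Psi(\pi_r)$ in (6.3) and (6.4).

*Step 5: the memory.* Suppose that $A_r$ is a single ordinary arc with tail $v$. We show that the memory changes from $\sigma_r$ to $\sigma_{r+1}$ as an execution of $v$. The $-$ registers do not increase, since the round never passes below their thresholds.

By Step 3, $b=\beta(v)$. So (5.1) and (6.2) give $\Psi(\pi_r)\le s-z(v)$. If the $+$ register $i$ increases at some step, then $\Psi\ge1$ just after it, and (6.4) yields
$$i\Lambda N\le s-z(v)<\Lambda N-z(v).$$

For an idle or take instruction, $z(v)\ge0$, so no register increases. Moreover $s_1^+(\sigma_{r+1})\le\Psi(\pi_r)\le s-z(v)$.

For put $j$, the inequality forces $i\le j$. If register $j$ never increases, then $s_j^+$ ends at most at $s$. Otherwise, (6.4) gives $s_j^+\le\Psi\le s+1$ just after its last increase, and $s_j^+$ does not increase afterward. In all cases (4.1) holds.

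*Step 6: the last round.* Apply (6.2) and (6.3) to round $L$ at time $t^*$. Since $X(t^*)\ge NE+\frac12$ and $s+N\le\Lambda N$, we get
$$b-\Lambda N\le N(W+M-E)=N(\mu(v_1)+2\delta).$$
By (5.1), a single arc with head other than $v_1$ would violate this bound, since $\Delta=3\delta$. So would two arcs, since $\mu(v_1)\ge4\delta$. Hence $A_{L-1}$ is a single arc entering the accepting node.

Apply Step 3 backward from $A_{L-1}$. The set $A_0$ is not a single ordinary arc, so we arrive at some $A_r$ that is a single entry arc. The arcs of $A_r,\dots,A_{L-1}$ form a path from a start node to the accepting node. By Step 5 the memories along it form a run. By Proposition 4.2 the machine accepts $N$. ∎

### 6.3. Summary of the results

Let $\mathcal O$ be the set of states reachable from $\boldsymbol x_0$. It is not a singleton, because an imitator can switch at $\boldsymbol x_0$. Lemmas 6.2 and 6.4 give the following, for every admissible choice of $K$ and $\lambda$.

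**Proposition 6.5.** *If the machine accepts $N$, then a state with $X=N(E+2\delta)+\frac12$ is reachable from every settled state with $X<NE$. If it does not, then $\mathcal O$ is a non-singleton minimal invariant set on which $X<NE$. In both cases, no equilibrium has $X<NE$.*

The last assertion holds because equilibria are settled, and $\boldsymbol x_0$ is reachable from every settled state with $X<NE$.

## 7. Equilibration

**Theorem 7.1.** *For a set $\mathcal N$ of odd positive integers, the following are equivalent.*

1. *There is a population $\mathcal P$ with rational payoffs such that, for odd $N$, the population $N\mathcal P$ equilibrates if and only if $N\in\mathcal N$.*
2. *The set $\mathcal N$ is context-sensitive.*

*Moreover, $\mathcal P$ can be computed from a linear bounded automaton for $\mathcal N$. It can be chosen with integer payoffs so that, for every odd $N$, the population $N\mathcal P$ is regular and has exactly one equilibrium, which is stable.*

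*Proof.* Assume 1. A state of $N\mathcal P$ takes $O(\log N)$ bits, and transitions can be checked in that space. A nondeterministic machine goes through all states and guesses, for each, a path to an equilibrium. This proves 2.

Assume 2. Take a counter machine from Lemma 4.1, and use the population of Section 5 with $K=2$ and
$$\lambda(y)=E^2+2Y(y-E).$$
This line is below $f$ for $y<E$ and above $f$ for $y>E$. Consider a settled state with $X>NE$. Activate a terminal agent. She cooperates and earns more than every defector. Activate all imitators, who choose $C$, so that $y>Y$ by Lemma 5.1. Then activate all best-responders.

We reach the settled state $\boldsymbol x^*$ at which imitators, carriers, and terminal agents cooperate, while pilots and register agents defect. It is an equilibrium. It is reachable from every settled state with $X>NE$, so by Proposition 6.5 it is the only equilibrium.

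If one agent deviates from $\boldsymbol x^*$, then still $Y<y\le n/2-2Y$, and a cooperating terminal agent still earns more than every defector. Only the deviator is dissatisfied, so $\boldsymbol x^*$ is stable.

If $N\in\mathcal N$, Lemma 5.1 and Proposition 6.5 show that $\boldsymbol x^*$ is reachable from every state. If $N\notin\mathcal N$, it is not reachable from $\boldsymbol x_0$. ∎

**Corollary 7.2.** *Given a population $\mathcal P$ with integer payoffs, it is undecidable whether $N\mathcal P$ equilibrates for all sufficiently large odd $N$. The same holds with "for some odd $N$" and with "for all odd $N$." This remains true under the promise that, for odd $N$, every $N\mathcal P$ is regular and has a unique equilibrium, which is stable.*

*Proof.* Given a Turing machine, let $\mathcal N$ consist of the odd $N$ such that it halts on the empty input within $\lfloor\log_2N\rfloor$ steps. A linear bounded automaton for $\mathcal N$ can be computed, and likewise for its complement in the odd integers. The set $\mathcal N$ contains all large odd integers if the machine halts, and it is empty otherwise. Apply Theorem 7.1 to these two sets. ∎

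In particular, among populations that equilibrate for all large odd $N$, the size at which this begins has no computable bound in terms of $\mathcal P$.

**Corollary 7.3.** *Deciding whether a population with integer payoffs, listed agent by agent, equilibrates is PSPACE-complete. It remains so for regular populations with a unique, stable equilibrium.*

*Proof.* The procedure in the proof of Theorem 7.1 uses nondeterministic polynomial space, so the problem is in PSPACE by Savitch's theorem.

It is PSPACE-hard to decide whether a given machine with a binary tape of $h$ cells accepts a given initial tape [16]. Represent each cell by a counter holding zero or one token, and use a further counter $g_d$ as a reservoir. Keep the state and head position in the finite control, which first writes the initial tape. This counter machine has polynomial size, and it accepts $N=2h+1$ exactly when the tape is accepted. The population $N\mathcal P$ from the proof of Theorem 7.1 can be listed in polynomial time. ∎

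**Remark 7.4.** The odd primes are context-sensitive. Hence one fixed list of payoff matrices and proportions equilibrates, for odd $N$, exactly when $N$ is prime.

The conditions for equilibria and invariant sets in [1] are built from linear inequalities between group sizes, tempers, their integer parts, and utilities, with quantifiers over states. For a fixed rational $\mathcal P$, any such condition is definable in Presburger arithmetic, so it holds for an eventually periodic set of $N$. No condition of this kind can characterize equilibration.

## 8. Positively invariant sets

We next consider the length of the fluctuations when the population is known never to settle.

**Theorem 8.1.** *Let $0<\varepsilon<\frac14$, and let $\mathcal N$ be a context-sensitive set of odd integers. There is a population $\mathcal P$ with integer payoffs, of size $n$, with the following properties for every odd $N$.*

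1. *The population $N\mathcal P$ is regular, has no equilibrium, and has exactly one minimal invariant set.*
2. *The fluctuation interval of that set has length at least $(\frac12-\varepsilon)nN$ if $N\in\mathcal N$, and at most $\varepsilon nN$ otherwise.*

*For fixed $\varepsilon$ and populations listed agent by agent, distinguishing the two cases in Part 2 is PSPACE-hard.*

*Proof.* Use the hidden line $\lambda=\ell_{E,E+1/2}-1$. Let $B=2(Q+3Y)+1$ and $K=\lceil B/\varepsilon\rceil$. Then $n=2K+B$ and $B\le\varepsilon n$.

At settled states with $X>NE$, imitators now choose $D$, so they can lower $X$ below $NE$. By Lemmas 5.1 and 6.2, $\boldsymbol x_0$ is reachable from every state. Thus $\mathcal O$ is the only minimal invariant set, which proves Part 1.

If $N\in\mathcal N$, Lemma 6.2 gives a state of $\mathcal O$ with $X>NE$ and all terminal agents defecting. Activating them raises $X$ by $NK\ge(\frac12-\varepsilon)nN$.

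If $N\notin\mathcal N$, then $X<NE$ on $\mathcal O$, and terminal agents never cooperate. During a stay in the lower end, no imitator switches to $D$, so $X\ge-NW-\frac12-NQ=-NY-\frac12$. The length is therefore at most $2NY\le\varepsilon nN$.

For hardness, use the counter machine from Corollary 7.3. ∎

## 9. Stochastic stability

As in [1], let activations be independent and uniform. Let the active agent choose the opposite of her prescribed strategy with a small probability. A state is *stochastically stable* if its stationary probability has a positive limit as the error probability vanishes.

We use two consequences of Young's theorem [17, Theorem 4]. First, the stochastically stable states form a nonempty union of minimal invariant sets. Second, suppose there are exactly two such sets. Then one of them is stochastically stable if and only if the least number of errors needed to reach it from the other is at most the least number needed in the reverse direction.

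**Theorem 9.1.** *For every context-sensitive set $\mathcal N$ of odd integers, there is a population $\mathcal P$ with integer payoffs with the following properties for every odd $N$.*

1. *The population $N\mathcal P$ is regular and has exactly one equilibrium.*
2. *If $N\in\mathcal N$, this equilibrium is the only stochastically stable state.*
3. *If $N\notin\mathcal N$, a non-singleton minimal invariant set is stochastically stable.*

*For populations listed agent by agent, distinguishing the last two cases is PSPACE-hard.*

*Proof.* Let $K=1$, and let $\lambda$ be the tangent at $E+\frac12$. At settled states with $y>E$, imitators choose $D$, except that there is a tie at $y=E+\frac12$ when a terminal agent cooperates. By Proposition 6.5, the only equilibrium is the settled state $\boldsymbol x^\circ$ with $y=E+\frac12$ and all best-responders satisfied. This state exists by Lemma 5.1.

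From a settled state with $y>E$, imitators can lower $X$ until either $y<E$ or $y=E+\frac12$. In the second case, activate the dissatisfied best-responders one at a time. After a switch to $C$, an imitator restores $X$. After a switch to $D$, imitators can take $y$ below $E$. Hence $\boldsymbol x^\circ$ or $\boldsymbol x_0$ is reachable from every state.

Suppose $N\in\mathcal N$. From $\boldsymbol x_0$, reach $X=N(E+2\delta)+\frac12$ and activate all best-responders. At most $(2d^2+2)N\le\delta N$ of them switch to $D$, so $y$ stays above $E+1$. Imitators then lower $X$ to give $\boldsymbol x^\circ$. Thus $\{\boldsymbol x^\circ\}$ is the only minimal invariant set.

Suppose $N\notin\mathcal N$. The minimal invariant sets are then exactly $\{\boldsymbol x^\circ\}$ and $\mathcal O$. One error by a cooperating imitator at $\boldsymbol x^\circ$ gives $y<E+\frac12$, from which $\mathcal O$ is reachable without errors. Leaving $\mathcal O$ needs at least one error. Hence $\mathcal O$ is stochastically stable.

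Hardness follows as in Corollary 7.3. ∎

## 10. Concluding Remarks

The equilibria of a mixed population can be listed by checking a few inequalities [1], but its convergence can encode any computation that fits in its state. With rational payoffs and fixed proportions, the odd replication factors at which it equilibrates can form any context-sensitive set, and no other. The length of its fluctuations and the stochastic stability of its fluctuation sets can follow any such set as well.

These results concern what can happen in unlimited time. A minimal invariant set includes every state that recurs, however rarely. Theorem 8.1 is therefore compatible with the concentration of invariant measures proved in [6]. Our populations also use many groups, exact coincidences between group sizes and thresholds, and ties at the endpoints of some barriers.

Three questions remain open: whether the large-population problem is decidable for generic payoffs, how few groups suffice for undecidability, and whether it persists without nonconformists.

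## References

1. H. Le, M. Rajaee, and P. Ramazi, *Heterogeneous mixed populations of coordinating, anticoordinating, and imitating individuals*, arXiv:2202.04782, 2022.
2. P. Ramazi, J. Riehl, and M. Cao, *Networks of conforming or nonconforming individuals tend to reach satisfactory decisions*, Proc. Natl. Acad. Sci. USA, 113 (2016).
3. H. Le and P. Ramazi, *Heterogeneous mixed populations of best-responders and imitators: equilibrium convergence and stability*, IEEE Trans. Automat. Control, 66 (2021), pp. 3475–3488.
4. Y. Fu and P. Ramazi, *Evolutionary matrix-game dynamics under imitation in heterogeneous populations*, arXiv:2006.03438, 2020.
5. P. Ramazi and M. H. Roohi, *Characterizing oscillations in heterogeneous populations of coordinators and anticoordinators*, arXiv:2202.00223, 2022.
6. A. Aghaeeyan and P. Ramazi, *From discrete to continuous mixed populations of conformists, nonconformists, and imitators*, arXiv:2602.01492, 2026.
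7. V. Mirrokni and A. Skopalik, *On the complexity of Nash dynamics and sink equilibria*, arXiv:0902.0382, 2009.
8. R. Ibsen-Jensen, K. Chatterjee, and M. A. Nowak, *Computational complexity of ecological and evolutionary spatial dynamics*, Proc. Natl. Acad. Sci. USA, 112 (2015).
9. D. Hirota, *When basin probabilities become noncomputable in replicator dynamics*, arXiv:2612.02944, 2026.
10. O. Michail and P. G. Spirakis, *Terminating population protocols via some minimal global knowledge assumptions*, J. Parallel Distrib. Comput., 81–82 (2015).
11. M. Blondin, J. Esparza, and S. Jaax, *Expressive power of broadcast consensus protocols*, arXiv:1902.01668, 2019.
12. R. Mayr, *Undecidable problems in unreliable computations*, Theoret. Comput. Sci., 297 (2003).
13. Ph. Schnoebelen, *Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets*, in Proc. MFCS, 2010.
14. S.-Y. Kuroda, *Classes of languages and linear-bounded automata*, Inform. and Control, 7 (1964).
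15. P. C. Fischer, A. R. Meyer, and A. L. Rosenberg, *Counter machines and counter languages*, Math. Systems Theory, 2 (1968).
16. M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.
17. H. P. Young, *The evolution of conventions*, Econometrica, 61 (1993), pp. 57–84.

## Appendix A. Proof of Lemma 4.1

Let $h=\lfloor\log_2N\rfloor+1$. The tape of the automaton can be stored as two stacks of at most $\kappa h$ bits each, for a constant $\kappa$. Distribute the bits of each stack cyclically over $2\kappa$ smaller stacks, and keep the heights modulo $2\kappa$ in the finite control. Each smaller stack has at most $h/2+1$ bits.

Store a smaller stack in a counter as the integer whose binary expansion is a $1$ followed by its bits. This integer is $O(\sqrt N)$. Pushing and popping amount to doubling and halving. These are done by loops with an auxiliary counter and checks for emptiness, borrowing tokens from a reservoir counter and returning them to it. Only $O(\sqrt N)$ tokens are borrowed at any time.

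To load the input, repeatedly halve the number initially held in $g_d$. Send the discarded tokens to the reservoir, and push the remainders, which are the binary digits of $N$, onto the tape. After the first halving, the reservoir has at least $N/2$ tokens. This suffices for the whole simulation once $N$ exceeds a computable constant. Smaller values of $N$ are recognized beforehand by counting tokens in the finite control, and are answered from a table. ∎
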